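# Proactive Resource Allocation with Non-Periodic Statistics: Sharp Finite-Window Gaps for Independent Slots

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network that forecasts demand and channel statistics can deliver content up to $T$ slots before it is requested. For periodic statistics, Muppirisetty, Tadrous, Eryilmaz and Wymeersch proposed a lower bound on the cost of such service, and a policy that approaches it as $T\to\infty$ with the period fixed. We correct one constraint in that bound, remove periodicity, and determine the rate of approach. We assume known statistics, independent slots, finitely many channel states, and a convex, nondecreasing, superlinear cost. A feedback policy then comes within $KT^{-2/3}$ of the bound if the cost has a locally Lipschitz gradient, and within $KT^{-1/2}$ otherwise. The constant $K$ does not depend on the statistics. Both exponents are optimal in the worst case. For fixed periodic statistics and a $C^2$ cost with positive definite Hessian at the optimal loads, the optimal gap is either eventually zero or of exact order $T^{-2}$.

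## I. Introduction

The requests of mobile users, and the channels along their routes, can often be forecast in distribution. A service provider (SP) can use such forecasts to send content early, when transmission is cheap. Content ages, however, so it can be sent at most $T$ slots ahead. This paper asks how much is lost because this window is finite.

Proactive scheduling was studied in [2], [3]. Cost bounds and asymptotically optimal policies were given for uncertain demand in [4], and for time-invariant random channels in [5]. The closest work is that of Muppirisetty *et al.* [1], who treat channel statistics of period $Q$. Their Theorems 4 and 6 give a convex-programming bound and a look-up-table policy that approaches it as $T\to\infty$ with $Q$ fixed. No rate is given. The guarantee also does not cover statistics that never repeat, or whose period is longer than the window, as on a long route.

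Related tradeoffs are known in other models. Berry and Gallager [6] and Neely [7] obtained inverse-square power–delay laws for stationary channels by letting the rate depend on the buffer. Lifshits and Setterqvist [8] found the least-energy causal drift that confines a Wiener process to a band. Our regulator is a discrete variant of these controls, and our converses adapt the fluctuation argument of [6]. In dynamic pricing, cube-root losses against a deterministic relaxation appear in [9], and Lei and Jasin [10] correct such a relaxation in real time under non-stationary demand. Recent work on storage treats adversarial inputs [11] and random trading prices [12]. In our setting each unit must be committed, when sent, to one future slot. The constants must also remain bounded when some states have arbitrarily small probability.

Our contributions, all for independent slots and convex nondecreasing costs, are as follows.

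- We extend the bound of [1] to arbitrary time-varying demand and channel statistics. One constraint must be changed, since the bound as printed there can exceed the optimal cost.
- For superlinear costs, we construct a policy within $O(T^{-2/3})$ of the bound if the cost is smooth, and within $O(T^{-1/2})$ otherwise, uniformly over all statistics (Theorem 4).
- We show that neither exponent can be improved. Look-up-table policies, including those of [1], can lose $\Omega(T^{-1/2})$ even for smooth costs (Theorem 5).
- For fixed periodic statistics, we obtain the rate $O(T^{-2})$ for smooth costs. Under a curvature condition, we determine exactly when this order is sharp (Theorem 6).

Section II gives the model, Section III the results, Section IV examples, and Section V the conclusions. Proofs are in the appendices.

*Notation:* Vectors are bold, $|\cdot|$ is the $\ell^1$ norm, and $z^+=\max\{z,0\}$, taken componentwise for vectors.

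## II. System Model

### A. Demand and channel statistics

The SP serves $N$ users in slots $t=0,1,\dots$. The state of slot $t$ is $\omega_t=(\mathbf d_t,\mathbf g_t)\in\Omega=\{0,1\}^N\times\mathcal C$, where $\mathcal C$ is a finite set of channel vectors. If $d_{n,t}=1$, user $n$ requests $S>0$ units, which must be delivered by slot $t$.

The states are independent across slots, as the proofs in [1] also require. Their laws form the *profile* $\mathbf P=(P_t)_{t\ge0}$, which is known to the SP and is otherwise arbitrary. In particular, all demands and channels within a slot may be correlated. The profile is *cyclo-stationary* if $P_{t+Q}=P_t$ for all $t$. States of probability zero are ignored throughout.

### B. Cost function

*1) Regularity:* A load vector $\mathbf L\in\mathbb R_+^N$ costs $C(\mathbf L;\mathbf g)\in[0,\infty)$, where $C$ is convex and nondecreasing in $\mathbf L$. We often omit the argument $\mathbf g$. The cost is *superlinear* if $C(\mathbf L;\mathbf g)/|\mathbf L|\to\infty$ as $|\mathbf L|\to\infty$, for each $\mathbf g$. It is *smooth* if it has a gradient that is Lipschitz on bounded subsets of $\mathbb R_+^N$. We set $\gamma=1$ for smooth costs and $\gamma=0$ otherwise.

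A *marginal cost* $\mathbf p$ at $\mathbf L$ is the gradient if $\gamma=1$. If $\gamma=0$, it is a subgradient of the finite convex extension $C(\mathbf L^+)$ to $\mathbb R^N$. Marginal costs are nonnegative and locally bounded, and
$$0\le C(\mathbf L')-C(\mathbf L)-\mathbf p^\top(\mathbf L'-\mathbf L)\le\beta|\mathbf L'-\mathbf L|^{1+\gamma}.\tag{1}$$
The upper bound holds on any bounded set, with $\beta$ depending on that set.

*2) Proactive network model:* In slot $t$ the SP sends $u_{n,t}(\tau)\ge0$ units for a possible request of user $n$ in slot $t+\tau$, where $1\le\tau\le T$. This decision may depend on $\omega_0,\dots,\omega_t$ and on independent randomization. Nothing is sent before slot $0$. Define
$$X_{n,t}=\sum_{\tau=1}^Tu_{n,t-\tau}(\tau),\qquad Y_{n,t}=\sum_{\tau=1}^Tu_{n,t}(\tau),\qquad L_{n,t}=(S-X_{n,t})d_{n,t}+Y_{n,t}.\tag{2}$$
A policy is feasible if $X_{n,t}\le S$ always. The stock held for future slots then satisfies
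$$B_{n,t}:=\sum_{l\le t}(Y_{n,l}-X_{n,l})\in[0,TS].\tag{3}$$

The cost of a policy is $\limsup_{t\to\infty} t^{-1}\sum_{l<t}\mathbb E\,C(\mathbf L_l;\mathbf g_l)$. Its infimum over feasible policies is $c_T(\mathbf P)$. A *table policy* is one in which $u_{n,t}(\tau)$ is a function of $(n,t,\tau,\omega_t)$ alone. The policies of [1] are of this type.

## III. Proactive Service with Future Statistics

We first bound the cost from below. We then construct a policy that approaches the bound, and show that its worst-case rate is optimal.

### A. Arbitrary time-varying statistics

A *plan* is a family of functions $v_{n,t,j}:\Omega\to\mathbb R_+$, for $0\le t<j\le t+T$, such that
$$x_{n,j}:=\sum_t\mathbb E\,v_{n,t,j}(\omega_t)\le S.\tag{4}$$
Its proactive service and load in state $\omega=(\mathbf d,\mathbf g)$ are
$$y_{n,t}(\omega)=\sum_jv_{n,t,j}(\omega),\qquad \ell_{n,t}(\omega)=(S-x_{n,t})d_n+y_{n,t}(\omega).$$
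These functions are evaluated at $\omega_t$ when no argument is shown.

**Theorem 1.** *For every profile and every $T$,*
$$c_T(\mathbf P)\ge\underline c_T(\mathbf P):=\inf_{\text{plans}}\ \limsup_{t\to\infty}\frac1t\sum_{l<t}\mathbb E\,C(\boldsymbol\ell_l;\mathbf g_l).\tag{5}$$

*Proof:* See Appendix A.

*Remark:* A plan credits each slot with the *mean* amount sent for it, so in general it cannot be executed. To imitate a plan, we keep the cumulative amount sent close to its mean by the following device.

**Definition 2** (Regulator). Fix $A>0$ and $k\ge5$, and let $R=k+10$. The regulator receives independent inputs $a_t\in[0,A]$ with known means $\bar a_t$. It starts from $Z=0$ and computes
$$\epsilon_t=-\frac{20Z_t}{R^2-Z_t^2},\qquad Z_{t+1}=\Pi\Big(Z_t+\frac{(1+\epsilon_t)a_t-\bar a_t}{A}\Big),\tag{6}$$
where $\Pi$ is the projection onto $[-k,k]$. Its output is $b_t=\bar a_t+A(Z_{t+1}-Z_t)$.

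The plan to be imitated is computed on consecutive *frames* of $T^2$ slots. Number the slots of a frame $0,\dots,T^2-1$. The *frame program* minimizes $\sum_{t<T^2}\mathbb E\,C(\boldsymbol\ell_t)$ over the variables $v_{n,t,j}$ with $T\le j<T^2$, subject to (4). For $j<T$ it sets $x_{n,j}=S$ free of charge.

This is a convex program with a compact feasible set and at most $N|\Omega|T^3$ variables. For superlinear costs, Lemma 7 shows that its solutions satisfy $y_{n,t}\le A$, for a constant $A$ depending only on $N$, $S$ and $C$.

**Definition 3** (Policy $\wp$). Let $k=5T^{1/(2+\gamma)}$ and $h=\lfloor T/2\rfloor$. In each frame, solve the frame program and divide the frame into blocks of $h$ slots, the last possibly shorter. Call a pair $(t,j)$ *short* if $j-t\le h$, and *long* otherwise. A *stream* consists of one user and all pairs of one type whose sending slot $t$ lies in one block. Each stream operates as follows.

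1. Lay the means $\mathbb E\,v_{n,t,j}$ of its pairs end to end on an interval $[0,m)$, in order of increasing $t$. Each point $z\in[0,m)$ thereby receives a pair $(t(z),j(z))$.
2. During the block, feed $a_t=\sum_jv_{n,t,j}(\omega_t)$, summed over the stream's pairs, to a regulator. Lay the outputs $b_t$ end to end, starting from $0$.
3. When the point $z$ is output, send it for slot $j(z+kA)$ if the stream is short, and for slot $j(z-kA)$ if it is long. If the argument lies outside $[0,m)$, do not send it.

The policy needs the statistics of the current frame only, and runs two regulators per user at a time. Denote its cost by $c_T^\wp(\mathbf P)$.

**Theorem 4.** *Let $C$ be superlinear. There is a constant $K$, depending only on $N$, $S$ and $C$, such that for every profile and every $T\ge2$ the policy $\wp$ is feasible and*
$$\underline c_T(\mathbf P)\le c_T(\mathbf P)\le c_T^\wp(\mathbf P)\le\underline c_T(\mathbf P)+\begin{cases}KT^{-2/3}&\text{if }C\text{ is smooth},\\ KT^{-1/2}&\text{otherwise}.\end{cases}\tag{7}$$

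*Proof:* See Appendix B.

Both exponents are forced already by one user with certain demand and two channel states.

**Theorem 5.** *Let $N=1$, $\mathcal C=\{g^{(1)},g^{(2)}\}$ and $C_i=C(\cdot\,;g^{(i)})$. In each case below there is $\kappa>0$ such that, for every sufficiently large $T$, some cyclo-stationary profile $\mathbf P$ with $d_t\equiv1$ and period $\Theta(T)$ has the stated properties.*

*(a) Suppose that both $C_i$ are superlinear and have continuous positive second derivatives on $(0,\infty)$, and that $C_1'(S)>C_2'(S)$. Then $c_T(\mathbf P)\ge\underline c_T(\mathbf P)+\kappa T^{-2/3}$. Moreover, every feasible table policy costs at least $\underline c_T(\mathbf P)+\kappa T^{-1/2}$.*

*(b) Suppose that $S=1$, $\mathcal C=\{1/2,3/2\}$ and $C(L;g)=L^2/g+3(L-g)^+$. Then $c_T(\mathbf P)\ge\underline c_T(\mathbf P)+\kappa T^{-1/2}$.*

*Proof:* See Appendix C.

### B. Cyclo-stationary statistics

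Now fix a profile of period $Q$ and let $T$ grow, as in [1]. Let $\underline c(\mathbf P)$ be the value of
$$\begin{aligned}\min\quad&\frac1Q\sum_{s=0}^{Q-1}\mathbb E\,C\Big(\big[(S-x_{n,s})d_{n,s}+y_{n,s}(\omega_s)\big]_{n=1}^N;\mathbf g_s\Big)\\ \text{s.t.}\quad&0\le x_{n,s}\le S,\qquad y_{n,s}(\omega)\ge0,\qquad\sum_sx_{n,s}=\sum_s\mathbb E\,y_{n,s}.\end{aligned}\tag{8}$$
Fix an optimal solution $(x,y)$, and denote its loads by $\boldsymbol\ell_s(\omega)$.

**Theorem 6.** *For a fixed cyclo-stationary profile, the following hold with constants that may depend on the profile. Superlinearity is not required.*

*(a) For $T\ge Q$, we have $\underline c_T(\mathbf P)=\underline c(\mathbf P)$ and $0\le c_T(\mathbf P)-\underline c(\mathbf P)=O(T^{-(1+\gamma)})$.*

*(b) If every $y_{n,s}(\omega_s)$ is almost surely constant, then $c_T(\mathbf P)=\underline c(\mathbf P)$ for all $T\ge Q$.*

*(c) Otherwise, if $C$ is twice continuously differentiable and its Hessian is positive definite at all the loads $\boldsymbol\ell_s(\omega)$, then $c_T(\mathbf P)-\underline c(\mathbf P)=\Theta(T^{-2})$.*

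*Proof:* See Appendix D.

*Remark:* Program (8) is equivalent to that of [1, Theorem 4], with the constraint $\tilde\mu_n\le S$ replaced by $\bar\mu_n\le S$. The model limits the amount sent *for* one slot to $S$, but the amount sent *in* one slot may be larger. The two values agree whenever the former constraint is inactive.

## IV. Examples and Discussion

### A. Impact of the corrected constraint

Let $N=S=Q=1$, $d_t\equiv1$ and $C=L^2/g$. Let $g=1$ with probability $3/4$, and $g=9$ otherwise. The mean load in (8) is $1$. The optimal loads are $1/3$ and $3$, so $c_T\to1/3$ by Theorem 6.

The constraint $0\le\tilde\mu\le1$ of [1] forces the two loads to differ by at most $1$. This gives loads $3/4$ and $7/4$, with value $73/144>1/3$. The correction is therefore necessary.

### B. Impact of the growth of the cost

Superlinearity cannot be omitted from Theorem 4. Let $N=S=1$, $d_t\equiv1$ and $C=(2L-1+e^{-L})/g$, so that $L/g\le C\le2L/g$. Let $g=4$ with probability $\varepsilon$, and $g=1$ otherwise.

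The plan that sends $1/\varepsilon$ units in good slots and nothing in bad slots costs at most $1/2$. A policy has long-run mean load $1$, and its load never exceeds $T+1$. It therefore costs at least $1-\varepsilon(T+1)$. Letting $\varepsilon\to0$ shows that the supremum of the gap over profiles is at least $1/2$ for every $T$.

### C. Impact of the window size

The cost $\sum_nL_n^4/g_n$ used in [1] satisfies the hypotheses of Theorem 4. With one user and two distinct gains it also satisfies those of Theorem 5(a). In that case the worst-case optimal gap is $\Theta(T^{-2/3})$, and on some profiles every table policy is $\Omega(T^{-1/2})$ above the optimum.

The exponent has a simple interpretation. Keeping the stock within order $k$ of its mean costs order $k^{-2}$ per slot. The marginal cost can drift by a constant in every $T$ slots, so carrying a margin of $k$ units costs order $k/T$ per slot. The two terms balance at $k=T^{1/3}$. With a fixed period and a long window, proactive service has a constant marginal cost, and $k$ can be of order $T$.

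## V. Conclusions

For independent slots and superlinear convex costs, the corrected bound is asymptotically tight uniformly over all time-varying statistics. The worst-case exponent is $2/3$ for smooth costs and $1/2$ for general costs, and table policies cannot attain the former. Fixed periodic statistics allow exponent $2$ for smooth costs. We have not determined the leading constants, and dependence between slots is outside the scope of these results.

## Appendix A: Proof of Theorem 1

We use the Jensen argument of [1], [4]. Given a feasible policy, set $v_{n,t,j}(\omega)=\mathbb E[u_{n,t}(j-t)\mid\omega_t=\omega]$. Then $x_{n,j}=\mathbb EX_{n,j}\le S$, so this is a plan. Since $X_{n,t}$ is independent of $\omega_t$, we have $\mathbb E[\mathbf L_t\mid\omega_t]=\boldsymbol\ell_t$. Hence $\mathbb E\,C(\mathbf L_t)\ge\mathbb E\,C(\boldsymbol\ell_t)$ in every slot. ∎

## Appendix B: Proof of Theorem 4

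All constants in this appendix depend only on $N$, $S$ and $C$.

We use the standard first-order condition [13, Theorems 23.8, 23.9 and 27.4]. At a minimizer of the frame program, or of (8), one can choose marginal costs $\mathbf p_t(\omega)$ at the optimal loads so that the same point minimizes the linear objective $\sum_t\mathbb E[\mathbf p_t^\top\boldsymbol\ell_t]$ over the feasible set.

**Lemma 7.** *There are constants $A,\Lambda>0$ with the following property. For every solution of a frame program there are numbers $\lambda_{n,t}\in[0,\Lambda]$ such that:*

*(i) $p_{n,t}(\omega)=\lambda_{n,t}$ whenever $y_{n,t}(\omega)>0$;*

*(ii) $t\mapsto\lambda_{n,t}$ has total variation at most $2\Lambda$ on each block;*

*(iii) $y_{n,t}(\omega)\le A$.*

*Proof:* For $T\le j<T^2$, let $\mu_{n,j}$ be the minimum of $p_{n,t}(\omega)$ over $j-T\le t<j$ and all states $\omega$. For other $j$, put $\mu_{n,j}=0$. Define
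$$\lambda_{n,t}=\max_{t<j\le t+T}\mu_{n,j}.$$
Then $0\le\lambda_{n,t}\le p_{n,t}(\omega)$ always.

Suppose that $v_{n,t,j}(\omega)>0$. Some mean flow for slot $j$ can be moved from $(t,\omega)$ to any other admissible slot and state without changing $x$. The first-order condition therefore gives $p_{n,t}(\omega)=\mu_{n,j}\le\lambda_{n,t}$. This proves (i).

For $T\le j<T^2$, the $T$ slots preceding $j$ feed fewer than $2T$ slots. Hence $\sum_{t=j-T}^{j-1}\mathbb E|\mathbf y_t|\le2NST$. Some slot and state in this range thus have $|\mathbf y_t(\omega)|\le2NS$, and so $|\boldsymbol\ell_t(\omega)|\le3NS$. Let $\Lambda$ bound the components of all marginal costs on $\{|\mathbf L|\le3NS\}$. Then $\mu_{n,j}\le\Lambda$, and consequently $\lambda_{n,t}\le\Lambda$.

For (ii), let $j_0$ be the first slot after the block. On the block, $\lambda_{n,t}$ is the larger of
$$\max_{t<j\le j_0}\mu_{n,j}\qquad\text{and}\qquad\max_{j_0\le j\le t+T}\mu_{n,j}.$$
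The first is nonincreasing in $t$, the second is nondecreasing, and both lie in $[0,\Lambda]$. This proves (ii).

Finally, in every slot and state, monotonicity, convexity and (i) give
$$C(\mathbf y)\le C(\boldsymbol\ell)\le C(\boldsymbol\ell-\mathbf y)+\mathbf p^\top\mathbf y\le C(S\mathbf 1)+\Lambda|\mathbf y|.$$
Superlinearity and the finiteness of $\mathcal C$ now give (iii). ∎

**Lemma 8.** *In Definition 2, let $r_t=b_t-(1+\epsilon_t)a_t$. Then $|\epsilon_t|\le1$, $0\le b_t\le2A$ and $|r_t|\le2A$. Over every initial interval of slots,*
$$\Big|\sum_t(b_t-\bar a_t)\Big|\le kA,\qquad\sum_t\mathbb E\big[\bar a_t\epsilon_t^2+|r_t|\big]\le\frac{200}{k^2}\sum_t\bar a_t.\tag{9}$$

*Proof:* By scaling, take $A=1$. Let $\Phi(z)=-\log(1-z^2/R^2)$, so that
$$\Phi'(z)=\frac1{R-z}-\frac1{R+z},\qquad\Phi''(z)=\frac1{(R-z)^2}+\frac1{(R+z)^2}.$$
We have $\epsilon_t=-10\Phi'(Z_t)$, and $|\Phi'|\le1/10$ on $[-k,k]$. The projection only shortens a step, so $b_t$ lies between $\bar a_t$ and $(1+\epsilon_t)a_t$. This gives the pointwise bounds. The first inequality in (9) follows by telescoping.

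Put $\Delta=(1+\epsilon_t)a_t-\bar a_t$. Then $|\Delta|\le2$. Since $a_t$ is independent of $Z_t$, we also have $\mathbb E[\Delta\mid Z_t]=\epsilon_t\bar a_t$ and $\mathbb E[\Delta^2\mid Z_t]\le5\bar a_t$.

If $|z|\le k$ and $|z'-z|\le2$, then $\Phi''(z')\le\frac{25}{16}\Phi''(z)$. Moreover,
$$\Phi''(z)=\Phi'(z)^2+\frac2{R^2-z^2}\le\frac32\Phi'(z)^2+\frac2{R^2}.$$
Taylor's formula yields
$$\mathbb E[\Phi(Z_t+\Delta)\mid Z_t]-\Phi(Z_t)\le\bar a_t\big(-10\Phi'(Z_t)^2+4\Phi''(Z_t)\big)\le\bar a_t\Big(\frac8{k^2}-\frac{\epsilon_t^2}{25}\Big).$$
The projection moves the point by $|r_t|$ and lowers $\Phi$ by at least $\Phi'(k)|r_t|\ge|r_t|/20$. Summing over $t$ and using $\Phi\ge\Phi(0)=0$ proves (9). ∎

*Feasibility.* Consider a point $z$ that is output in slot $\hat t$ and sent for slot $j(z')$, where $z'=z\pm kA$. Both $\hat t$ and $t(z')$ lie in the block, so they differ by at most $h-1$.

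In a short stream, the cumulative mean through slot $t(z')$ exceeds $z'=z+kA$. By (9), the cumulative output through that slot exceeds $z$. Thus $\hat t\le t(z')$, and
$$1\le j(z')-\hat t\le2h-1\le T.$$

In a long stream, the cumulative output through $\hat t$ exceeds $z$. The cumulative mean through $\hat t$ therefore exceeds $z'=z-kA$. Thus $t(z')\le\hat t$, and
$$2\le j(z')-\hat t\le T.$$

Each point of $[0,m)$ is used at most once, so $X_{n,j}\le x_{n,j}\le S$. The policy is therefore feasible. The total output of a stream is at least $m-kA$, so the unserved part of $[0,m)$ has length at most $2kA$.

*Cost.* A frame has at most $6NT$ streams, because $h\ge T/3$. Their mean inputs total at most $NST^2$. With sums taken over the two streams of user $n$ that are active in slot $t$, define
$$w_{n,t}=\sum\epsilon_ta_t,\qquad\zeta_{n,t}=x_{n,t}-X_{n,t}+\sum|r_t|\ge0.$$
Then $\boldsymbol\ell_t+\mathbf w_t\ge0$ and $\mathbf L_t\le\boldsymbol\ell_t+\mathbf w_t+\boldsymbol\zeta_t$. All these vectors are uniformly bounded, by Lemmas 7 and 8. Also, $w_{n,t}\ne0$ only if $y_{n,t}>0$. Monotonicity, local Lipschitz continuity, (1) and Lemma 7(i) give
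$$C(\mathbf L_t)\le C(\boldsymbol\ell_t)+\sum_n\lambda_{n,t}w_{n,t}+O\big(|\mathbf w_t|^{1+\gamma}+|\boldsymbol\zeta_t|\big).\tag{10}$$

We sum the error terms over the frame. The free service in the first $T$ slots, the unserved points and (9) give
$$\sum_t\mathbb E|\boldsymbol\zeta_t|\le NST+12NTkA+200NST^2/k^2.$$

Since $\mathbb E[\epsilon_t^2a_t^2]\le A\bar a_t\mathbb E\epsilon_t^2$, (9) also gives $\sum_t\mathbb E|\mathbf w_t|^2=O(T^2/k^2)$. Hence $\sum_t\mathbb E|\mathbf w_t|^{1+\gamma}=O(T^2/k^{1+\gamma})$, where we use the Cauchy–Schwarz inequality if $\gamma=0$.

For the linear term, consider one stream. Summation by parts and Lemma 7(ii) give
$$\sum_t\lambda_{n,t}\mathbb E[\epsilon_ta_t]=\sum_t\lambda_{n,t}\mathbb E\big[A(Z_{t+1}-Z_t)-r_t\big]\le3\Lambda kA+\Lambda\sum_t\mathbb E|r_t|.\tag{11}$$

Let $J$ be the value of the frame program. By these estimates, the expected cost of $\wp$ on the frame is at most
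$$J+T^2\cdot O\big(k/T+k^{-(1+\gamma)}\big)=J+T^2\cdot O\big(T^{-(1+\gamma)/(2+\gamma)}\big).$$

Every plan costs at least $J$ on the frame. Indeed, delete its variables with $j\notin[T,T^2)$ and set $x_{n,j}=S$ for $j<T$. This gives a feasible point of the frame program and increases no load.

Finally, average over frames. An incomplete last frame is negligible, because the loads of $\wp$ are bounded. Taking the infimum over plans and using Theorem 1 proves (7). ∎

## Appendix C: Proof of Theorem 5

We need one moment estimate. Let $U$ be a sum of independent centered variables bounded by $b$ in absolute value, with total variance $V\ge b^2$. Then $\mathbb EU^4\le3V^2+b^2V\le4V^2$, so Hölder's inequality gives
$$\mathbb E|U|\ge V^{3/2}/(\mathbb EU^4)^{1/2}\ge\sqrt V/2.\tag{12}$$

In this appendix take $\gamma=1$ in case (a) and $\gamma=0$ in case (b). Put $\phi(e)=\min\{|e|^{1+\gamma},|e|\}$. Constants do not depend on $T$ or on the policy.

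*Step 1: Operating points.* There are $\lambda_-<\lambda_+$, constants $\alpha,\delta\in(0,1)$, and loads satisfying
$$0<\ell^{(1)}(\lambda)\le S-\delta,\qquad S+\delta\le\ell^{(2)}(\lambda)\le1/\delta,$$
such that, for all $\lambda\in[\lambda_-,\lambda_+]$ and $L\ge0$,
$$C_i(L)\ge C_i(\ell^{(i)})+\lambda(L-\ell^{(i)})+\alpha\phi(L-\ell^{(i)}).\tag{13}$$

In case (a), choose the interval strictly between $\max\{C_1'(S/2),C_2'(S)\}$ and $C_1'(S)$, and solve $C_i'(\ell^{(i)})=\lambda$. Positive curvature gives (13) near these loads, uniformly in $\lambda$. Convexity extends it to all $L$.

In case (b), the subdifferential at $L=g$ is $[2,5]$. We may take the interval $[3,4]$, with $\ell^{(1)}=g^{(1)}=1/2$ and $\ell^{(2)}=g^{(2)}=3/2$.

*Step 2: The profile and a plan.* Let
$$M=\lceil TS/\delta\rceil,\qquad\delta'=(T-1)S/M\le\delta,\qquad\eta=(\lambda_+-\lambda_-)/T.$$
With period $Q=T+2M$, define
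$$(\lambda_t,m_t)=\begin{cases}(\lambda_+-\eta t,\ S),&0\le t<T,\\(\lambda_-,\ S+\delta'),&T\le t<T+M,\\(\lambda_+,\ S-\delta'),&T+M\le t<Q.\end{cases}$$
Call the first $T$ slots of a period its *ramp*. Put $\ell_t=\ell^{(i)}(\lambda_t)$ when $g_t=g^{(i)}$, and choose the channel probabilities so that $\mathbb E\ell_t=m_t$. On a ramp, both probabilities are at least $\delta^2$, and $\operatorname{Var}\ell_t=(S-\ell^{(1)})(\ell^{(2)}-S)\ge\delta^2$.

The sequence $\bar B_t=S+\sum_{l\le t}(m_l-S)$ stays in $[S,TS]$. It equals $S$ on ramps, and equals $TS$ in the last slot before each upward jump of $\lambda_t$.

Assign the amounts $m_0,m_1,\dots$ in order to slots $1,2,\dots$, with $S$ units for each slot. Since $\sum_{l\le t}m_l=tS+\bar B_t$, slot $t$ feeds only slots $t+1,\dots,t+T$. Splitting $\ell_t$ in the same proportions gives a plan with $x_t=S$ and load $\ell_t$ for all $t\ge1$. Its cost is at least $\underline c_T$, so it suffices to bound the excess of a policy over this plan.

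*Step 3: The excess cost.* For any feasible policy, $L_t=S+B_t-B_{t-1}$. Put $e_t=L_t-\ell_t$. By (13) and summation by parts, the total expected excess over any number of periods is at least
$$\sum_t\Big[\alpha\,\mathbb E\phi(e_t)+(\lambda_t-\lambda_{t+1})(\mathbb EB_t-\bar B_t)\Big]-O(T).$$
At an upward jump of $\lambda_t$, the second term in the bracket is nonnegative by (3). Elsewhere outside the ramps it vanishes. Each period therefore contributes at least $W-\eta TS=W-O(1)$, where
$$W=\sum_{t\in\text{ramp}}\big[\eta\,\mathbb EB_t+\alpha\,\mathbb E\phi(e_t)\big].\tag{14}$$
Fix a period and number its ramp $0,\dots,T-1$.

*Step 4: Arbitrary policies.* Let $\rho=\lfloor T^{2/(2+\gamma)}/2\rfloor$. For $0\le t<T-\rho$, put $U=\sum_{l=t+1}^{t+\rho}(\ell_l-S)$. Since $B_t\ge0$ and $B_{t+\rho}\ge0$,
$$B_t+\sum_{l=t+1}^{t+\rho}|e_l|\ge(-U)^+.$$
By (12), the right side has mean at least $\delta\sqrt\rho/4$ for large $T$. With $\theta=\delta/(8\sqrt\rho)$, we have $|e|\le\theta+\theta^{-\gamma}\phi(e)$ for all $e$. Hence
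$$\mathbb EB_t+\theta^{-\gamma}\sum_{l=t+1}^{t+\rho}\mathbb E\phi(e_l)\ge\delta\sqrt\rho/8.$$
Sum this over the at least $T/2$ values of $t$. Each $\mathbb E\phi(e_l)$ receives weight at most $\rho\theta^{-\gamma}=O(T)$. Dividing by $T$ gives $W=\Omega(\sqrt\rho)=\Omega(T^{1/(2+\gamma)})$. Since $Q=\Theta(T)$, both lower bounds on $c_T$ follow.

*Step 5: Table policies in case (a).* For $t$ in the ramp, let $\Delta_{t,\tau}$ be the absolute difference between the two values of $u_t(\tau)$. Then $\mathbb Eu_t(\tau)\ge\delta^2\Delta_{t,\tau}$ and $\operatorname{Var}u_t(\tau)\ge\delta^4\Delta_{t,\tau}^2$.

Given $\omega_j$, the error $e_j$ is a constant minus $X_j$. Here $X_j\in[0,S]$ is independent of $\omega_j$ and is a sum of independent terms. Projecting the constant onto $[0,S]$ shows that
$$\max\{1,S\}\,\mathbb E\phi(e_j)\ge\operatorname{Var}X_j=\sum_\tau\operatorname{Var}u_{j-\tau}(\tau).$$

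Let $T\ge4$ and $t<T/2$. Content sent in slot $t$ with $\tau\le\sqrt T$ is destined for a ramp slot. Content with $\tau>\sqrt T$ stays in stock for at least $\sqrt T$ ramp slots. Thus (14) gives, for a constant $c>0$,
$$W\ge c\sum_{t<T/2}\Big[\mathbb E\phi(e_t)+\sum_{\tau\le\sqrt T}\Delta_{t,\tau}^2+T^{-1/2}\sum_{\tau>\sqrt T}\Delta_{t,\tau}\Big].$$

If $\sum_\tau\Delta_{t,\tau}\le\delta$, the two values of $Y_t$ differ by at most $\delta$, while those of $\ell_t$ differ by at least $2\delta$. For each value of $X_t$, one channel state then has $|e_t|\ge\delta/2$. The bracket is therefore $\Omega(1)$.

Otherwise, the $\Delta_{t,\tau}$ sum to at least $\delta/2$ over one of the two ranges of $\tau$. The bracket is then $\Omega(T^{-1/2})$, using the Cauchy–Schwarz inequality for the first range.

Hence $W=\Omega(\sqrt T)$, and the excess per slot is $\Omega(T^{-1/2})$. ∎

## Appendix D: Proof of Theorem 6

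Extend the solution of (8) periodically. Choose marginal costs as in Appendix B, and put $q_{n,t}=\mathbb E[d_{n,t}p_{n,t}]$. Linear programming duality gives multipliers $\lambda_n$ for the equality constraints such that
$$p_{n,t}\ge\lambda_n,\qquad(p_{n,t}-\lambda_n)y_{n,t}=0,\qquad(\lambda_n-q_{n,t})(x'-x_{n,t})\ge0\quad\text{for all }x'\in[0,S].\tag{15}$$

For a feasible policy, let $D_t=C(\mathbf L_t)-C(\boldsymbol\ell_t)-\mathbf p_t^\top(\mathbf L_t-\boldsymbol\ell_t)$, and define
$$G_t=\mathbb ED_t+\sum_n\mathbb E[(p_{n,t}-\lambda_n)Y_{n,t}]+\sum_n(\lambda_n-q_{n,t})(\mathbb EX_{n,t}-x_{n,t}).$$
Every term is nonnegative, by (1) and (15). Since $X_{n,t}$ is independent of $\omega_t$,
$$\mathbb E[C(\mathbf L_t)-C(\boldsymbol\ell_t)]=G_t+\sum_n\lambda_n\mathbb E\big[(Y_{n,t}-X_{n,t})-(y_{n,t}-x_{n,t})\big].\tag{16}$$
The last sum has bounded partial sums in $t$, by (3) and (8). The cost of the policy is therefore $\underline c+\bar G$, where $\bar G=\limsup_t t^{-1}\sum_{l<t}G_l$.

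*The bound, and part (b).* The same computation applies to any plan, so $\underline c_T\ge\underline c$. Let $m_n=\sum_{s<Q}x_{n,s}$. For $T\ge Q$, set $v_{n,t,j}=y_{n,t}x_{n,j}/m_n$ when $t<j\le t+Q$ and $m_n>0$. Set all other variables to zero.

This plan has the loads of (8) from slot $Q$ on, so $\underline c_T=\underline c$. If every $y_{n,t}$ is almost surely constant, the plan is itself a feasible policy. This proves (b).

*The rate in part (a).* Let $\rho=\lfloor T/(2Q)\rfloor-1$, and let $A>0$ bound all values of $y$. Users with $m_n=0$ receive no proactive service. For every other user, run one regulator forever, with input $y_{n,t}(\omega_t)$ and $k=\rho m_n/A$. We have $k\ge5$ for large $T$. Assign the output in order to the slots $j\ge(\rho+1)Q$, giving $x_{n,j}$ units to slot $j$.

Number the periods from $0$. A point of $[im_n,(i+1)m_n)$ is destined for period $i+\rho+1$. By (9), it is output in one of the periods $i-\rho,\dots,i+\rho$. Its lead time thus lies between $1$ and $(2\rho+2)Q\le T$. The policy is feasible, and $X_{n,j}=x_{n,j}$ for all $j\ge(\rho+1)Q$.

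Inequality (10) now applies with the constant multipliers $\lambda_n$. The terms $Z_{t+1}-Z_t$ in (11) telescope and do not affect the long-run average. By (9), the remaining terms average to $O(T^{-(1+\gamma)})$. This proves (a).

*Part (c).* The upper bound follows from (a). For the lower bound, choose a user $n$ with $\sigma^2=\sum_{s<Q}\operatorname{Var}y_{n,s}>0$, and drop the index $n$.

Some $y_s(\omega)$ is positive. By (15), $\lambda$ is then this user's marginal cost at a point where the user's load is positive. That marginal cost is nonnegative everywhere and, near this point, strictly increasing in the user's load. Hence $\lambda>0$.

Put $e_t=L_t-\ell_t$. Positive definiteness and convexity give $D_t\ge\alpha\min\{e_t^2,|e_t|\}$ for some $\alpha>0$. Therefore $\mathbb E|e_t|=O(\sqrt{G_t}+G_t)$. We claim that also
$$\mathbb E\big[(1-d_t)|X_t-x_t|\big]=O\big(\sqrt{G_t}+G_t\big).\tag{17}$$
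This is trivial if $d_t=1$ almost surely. Otherwise there are two cases.

- Suppose some state $\omega$ has $d=1$ and $p_t(\omega)>\lambda$. Then $y_t(\omega)=0$, so $|X_t-x_t|\le|e_t|+Y_t$ on $\{\omega_t=\omega\}$. By independence,
$$P_t(\omega)\,\mathbb E|X_t-x_t|\le\mathbb E|e_t|+\frac{G_t}{p_t(\omega)-\lambda}.$$
- Suppose there is no such state. Then $q_t=\lambda\Pr(d_t=1)<\lambda$. By (15), $x_t=0$, and so $\mathbb EX_t\le G_t/(\lambda-q_t)$.

There are finitely many phases and states, so (17) follows.

By (2),
$$B_t-B_{t-1}=(y_t-x_t)+e_t-(1-d_t)(X_t-x_t).$$
Sum this over a stretch of $\lceil(4TS/\sigma)^2\rceil$ full periods. The left side has absolute value at most $TS$. The sum of the terms $y_t-x_t$ is centered, and by (12) its mean absolute value is at least $2TS$ for large $T$. Hence $\sum_t(\sqrt{G_t}+G_t)=\Omega(T)$ on every such stretch of $O(T^2)$ slots.

Averaging over stretches and using concavity of the square root gives $\sqrt{\bar G}+\bar G=\Omega(1/T)$, uniformly over policies. Therefore $\bar G=\Omega(T^{-2})$. ∎
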